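# Two Thresholds for Optimal Model Averaging of Partially Linear Models under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

SUMMARY: The optimality theory for Mallows averaging of partially linear models requires kernel smoothers with bounded column sums. We determine how far this requirement can be relaxed. We consider nonnegative kernels, bounded numbers of models and linear covariates, and independent errors with bounded fourth moments and known variances bounded away from zero. Each kernel determines two thresholds for the oracle risk, up to logarithmic factors. Above the larger one, the Mallows weights are asymptotically optimal for every design. Below the smaller one, no weight choice has this property. Between them the Mallows weights can fail, whereas a deflated criterion is optimal if the candidate risks are at most polynomial in the oracle risk. For the Gaussian kernel in unrestricted dimension, the Mallows threshold has exact order $n^{2/7}$, and the smaller threshold is $n^{1/4}$ up to a logarithm. The failures require a nonparametric component of growing dimension.

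Keywords: Asymptotic optimality; Kernel smoothing; Lower bound; Model averaging; Partially linear model

## 1 Introduction

Partially linear models (PLMs) let some covariates act linearly and leave the effect of the others unspecified (Engle et al., 1986). They are commonly fitted by the kernel method of Speckman (1988). Because the right specification is seldom known, it is natural to fit several PLMs and average them.

For linear regressions, Hansen (2007), Wan et al. (2010), Liu & Okui (2013) and Zhang (2021) gave conditions under which Mallows-type weights asymptotically match the loss of the best average. Zhang & Wang (2019) extended this theory to Speckman's estimators. Their key step bounds the spectral norms of the hat matrices, by assuming that the kernel smoothers have bounded row and column sums.

Bounds on spectral norms go back to Li (1987) and Andrews (1991), and they remain in the strongest recent results. Bellec (2018) bounds the norms of differences of the hat matrices. Peng (2026) proves that Mallows averaging attains the minimax rate of convex aggregation when the norms are bounded. In fixed dimension the assumption is harmless for the usual kernels, by the covering arguments of Devroye & Wagner (1980) and Devroye & Krzyżak (1989). Under structure uncertainty, however, more covariates may enter the nonparametric component as more become available, and the covering constants grow with their number. To our knowledge, it has not been determined what then remains of asymptotic optimality.

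We answer this question in terms of two numbers $\beta_n\le\alpha_n$ that depend only on the kernel and the sample size. Let $\xi_n\to\infty$ be the risk of the best average. In the setting described in the summary, we prove the following.

1. If $\xi_n/\alpha_n\to\infty$, the Mallows weights are asymptotically optimal for all designs and bandwidths.
2. For any order $\xi_n=O(\alpha_n/\log n)$, they can fail, with four models that share their nonparametric component.
3. For any order $\xi_n=O(\beta_n/\sqrt{\log n})$, every weight choice can fail.
4. If $\xi_n/(\beta_n\log\xi_n)\to\infty$ and the candidate risks are at most polynomial in $\xi_n$, a suitably tuned deflated criterion is asymptotically optimal.

The logarithms in statements 2 and 3 disappear for the uniform kernel, and for the Gaussian kernel in dimension at most $2\log n$ or at least $n$.

The failure in statement 2 comes from an interaction between the two components of a PLM. Adding one linear covariate can *lower* the effective degrees of freedom by a diverging amount. The Mallows criterion remains unbiased for the risk, but it rewards this covariate at the expense of the realized loss. Xu & Zhang (2024) found failures of loss optimality when a true model of fixed dimension is a candidate. In our examples the oracle risk diverges and the standard risk condition holds.

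Section 2 gives the framework and the positive result for the Mallows weights. Section 3 presents the lower bounds and the deflated criterion. Section 4 evaluates the thresholds, and Section 5 concludes. Proofs are in the Appendices.

## 2 Model Averaging Estimation

### 2.1 Model and estimators

We observe $y=\mu+\epsilon\in\mathbb R^n$, where $\mu_i=\sum_jx_{ij}b_j+g(Z_i)$ and the covariates are non-random. The errors are independent with mean zero and covariance $\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$.

A *kernel* is an even function $k:\mathbb R^q\to[0,1]$ with $k(0)=1$. Both $k$ and $q$ may depend on $n$. Points $z_1,\dots,z_n\in\mathbb R^q$ define the smoother matrix $K$ by
$$K_{ij}=k_{ij}/d_i,\qquad k_{ij}=k(z_i-z_j),\qquad d_i=\sum_jk_{ij}.\tag{1}$$
Bandwidths are absorbed into the $z_i$, and components of lower dimension are padded with zeros.

Candidate $s\in\{1,\dots,S_n\}$ has a smoother $K_s$ of the form (1) and a matrix $X_s$ of $p_s$ linear covariates. Let $\widetilde P_s$ be the orthogonal projection onto the columns of $(I-K_s)X_s$. Speckman's estimator is $P_sy$, where
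$$P_s=K_s+\widetilde P_s(I-K_s).$$
For $w$ in the simplex $\mathcal W$, put $P(w)=\sum_sw_sP_s$ and $\widehat\mu(w)=P(w)y$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm, and set $\bar p=\max(1,\max_sp_s)$.

### 2.2 Weight choice criterion and asymptotic optimality

Let $L_n(w)=\|\widehat\mu(w)-\mu\|^2$, $R_n(w)=\mathrm EL_n(w)$ and $\xi_n=\inf_{\mathcal W}R_n$. The Mallows weights $\widehat w$ minimize
$$C_n(w)=\|y-\widehat\mu(w)\|^2+2\,\mathrm{tr}\{P(w)\Omega\}$$
over $\mathcal W$. A weight choice $\check w$ is *asymptotically optimal* if $L_n(\check w)/\inf_{\mathcal W}L_n\to1$ in probability.

Zhang & Wang (2019) obtain this property for $\widehat w$ from two conditions, which we number as in their working paper. Here $w_s^o$ is the $s$th vertex of $\mathcal W$.

**Condition (C.1)** *The absolute row and column sums of the $K_s$ are uniformly bounded.*

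**Condition (C.2)** *For some integer $G\ge1$, the moments $\mathrm E\epsilon_i^{4G}$ are bounded and $S_n\xi_n^{-2G}\sum_sR_n(w_s^o)^G\to0$.*

To replace (C.1), let $\mathcal P_n$ be the set of probability measures on $\{k>0\}$ supported on at most $n$ points. For $r=1,2$, define the energies
$$\mathcal E_r(\pi)=\iint\left\{\frac{k(x-z)}{\sqrt{k(x)k(z)}}\right\}^r d\pi(x)\,d\pi(z),$$
and set
$$\alpha_n=\sup_{\pi\in\mathcal P_n}\min\{\mathcal E_1(\pi)^{-1},\mathcal E_2(\pi)^{-2/3}\},\qquad \beta_n=\sup_{\pi\in\mathcal P_n}\mathcal E_2(\pi)^{-1/2}.\tag{2}$$
These numbers measure how many points can be close to the origin while being far from each other. Reciprocals of similar quadratic forms appear in Motzkin & Straus (1965) and Leinster & Meckes (2016).

**Condition (D.1)** *There are constants $c_0,C_0>0$ such that $\sigma_i^2\ge c_0$ and $\mathrm E\epsilon_i^4\le C_0$ for all $i$.*

**Condition (D.2)** $S_n^7\,\bar p\,\alpha_n/\xi_n\to0$.

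Unlike (C.2), Condition (D.1) bounds the variances from below. For bounded $S_n$ and $\bar p$, Condition (D.2) says that $\xi_n/\alpha_n\to\infty$. We do not claim that its powers of $S_n$ and $\bar p$ are sharp.

**Theorem 1** *Under Conditions (D.1)–(D.2), $\widehat w$ is asymptotically optimal.*

No further restriction is placed on the designs, the bandwidths or $\mu$. The usual proof shows that $L_n/R_n\to1$ uniformly, which need not hold here. We show instead that a large singular value of a kernel smoother forces an additional loss that no choice of weights can cancel.

**Remark 1.** The feasible weights $\widetilde w$ of Zhang & Wang (2019) replace $\Omega$ by the diagonal matrix $\widehat\Omega$ of squared residuals from a candidate $s^*$. Theorem 1 also holds for $\widetilde w$ if $\max_{s,i}|(P_s)_{ii}|=O(n^{-1/2})$ and $R_n(w_{s^*}^o)=O\{\min(n,\xi_n)\}$.

## 3 Limits of Asymptotic Optimality

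Call $\pi\in\mathcal P_n$ *level* if $k$ varies by at most a factor of two on its support. Define $\alpha_n^\circ$ and $\beta_n^\circ$ as in (2), using level measures only.

**Proposition 1** *For every kernel and $n\ge2$, we have $1\le\beta_n\le\alpha_n\le n^{2/3}$ and $\beta_n^\circ\le\alpha_n^\circ$. For a universal $c>0$,*
$$c\,\alpha_n/\log n\le\alpha_n^\circ\le\alpha_n,\qquad c\,\beta_n/\sqrt{\log n}\le\beta_n^\circ\le\beta_n.$$

### 3.1 The Mallows weights

**Theorem 2** *Let $\epsilon\sim\mathrm N(0,I)$, and let $N_n\to\infty$ with $N_n=O(\alpha_n^\circ)$. For all large $n$ there are a mean $\mu$ and four PLMs, with a common smoother and $p_s\le2$, such that $\xi_n\asymp N_n$, Condition (C.2) holds for every $G$, and the following statements hold.*

*(a) For some $c>0$, $\ \liminf_n\Pr\{L_n(\widehat w)/\inf_{\mathcal W}L_n\ge1+c\}\ge1/2$.*

*(b) If $N_n=o(\alpha_n^\circ)$, then $L_n(\widehat w)/\inf_{\mathcal W}L_n\to\infty$ in probability.*

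*(c) If $N_n=O(n^{1/3})$, then $\|\mu\|^2=O(n)$, and (a) and (b) also hold for $\widetilde w$, for any choice of $s^*$.*

Thus (C.1) cannot simply be deleted. For bounded $S_n$ and $\bar p$, the rate in Theorem 1 is sharp up to $\log n$ for every kernel, and it is exactly sharp when $\alpha_n^\circ\asymp\alpha_n\to\infty$.

**Remark 2.** In these examples, $\max_s\|P_s\|$ and the excess loss $L_n(\widehat w)-\inf L_n$ both have order $\sqrt{N_n}$. Peng (2026, Theorem 2) bounds the excess loss by a multiple of $S_n$, with a constant that depends on the norm bound. That constant must therefore grow at least linearly in the norm bound.

### 3.2 Arbitrary weight choices

**Theorem 3** *Let $\epsilon\sim\mathrm N(0,I)$, and let $N_n\to\infty$ with $N_n=O(\beta_n^\circ)$. For all large $n$ there are two PLMs, with a common smoother and $p_s=1$, and two means $\mu_{\pm1}$, under each of which $\xi_n\asymp N_n$ and (C.2) holds for every $G$. There is $c>0$ such that every data-dependent $\check w\in\mathcal W$ satisfies*
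$$\liminf_n\max_{\theta=\pm1}\Pr\nolimits_{\mu_\theta}\{L_n(\check w)/\inf\nolimits_{\mathcal W}L_n\ge1+c\}\ge1/10.$$

### 3.3 A deflated criterion

The bound of Theorem 3 is attained, up to logarithms, by removing a few directions from the penalty. Extend $P(v)=\sum_sv_sP_s$ to all $v\in\mathbb R^{S_n}$, fix $\lambda_n>1$, and construct an orthogonal projection $\Pi$ as follows.

Start with $\Pi=0$. Let $Q$ be the identity matrix plus the matrix with entries $\mathrm{tr}\{P_s^{\mathrm T}(I-\Pi)P_{s'}\}$. If some column $v$ of $Q^{-1/2}$ satisfies $\|(I-\Pi)P(v)\|^2>1/\lambda_n$, add the leading left singular vector of $(I-\Pi)P(v)$ to the range of $\Pi$, update $Q$, and repeat. Otherwise stop.

This construction does not use $y$. Let $w^\dagger$ minimize over $\mathcal W$ the quadratic function
$$C_n^\dagger(w)=\|y-\widehat\mu(w)\|^2+2\,\mathrm{tr}\{(I-\Pi)P(w)\Omega\}.$$

**Condition (D.3)** *$S_n$ and $\bar p$ are bounded, $\xi_n\to\infty$, and $\log\max_sR_n(w_s^o)=O(\log\xi_n)$.*

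**Condition (D.4)** *$\lambda_n\to\infty$ and $\lambda_n\log^2\xi_n=o(\zeta_n)$, where $\zeta_n=\min(\xi_n,\xi_n^2/\beta_n^2)$.*

The last two parts of (D.3) follow from (C.2). Condition (D.4) holds for all sufficiently slowly diverging $\lambda_n$ when $\xi_n\to\infty$ and $\xi_n/(\beta_n\log\xi_n)\to\infty$.

**Theorem 4** *Under Conditions (D.1), (D.3) and (D.4), $w^\dagger$ is asymptotically optimal.*

Suppose that $\beta_n\log N_n=o(N_n)$ and $N_n=o(\alpha_n^\circ)$. In the examples of Theorem 2, the loss ratio of $\widehat w$ then diverges, while that of $w^\dagger$ tends to one for slowly diverging $\lambda_n$.

## 4 Thresholds for Standard Kernels

**Proposition 2** *(a) In the following cases $\alpha_n^\circ\asymp\alpha_n$ and $\beta_n^\circ\asymp\beta_n$, with the orders shown and universal constants.*

| Kernel | Dimension | $\alpha_n$ | $\beta_n$ |
|---|---|---|---|
| Uniform on $[-1,1]^q$ | any $q$ | $\min(2^q,n)^{2/3}$ | $\min(2^q,n)^{1/2}$ |
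| Gaussian | $q\le2\log n$ | $(4/3)^{q/3}$ | $(4/3)^{q/4}$ |
| Gaussian | $q\ge n$ | $n^{2/7}$ | $n^{1/4}$ |

*(b) Every positive definite kernel, in any dimension, has $\alpha_n\le n^{2/7}$ and $\beta_n\le n^{1/4}$.*

*(c) The product quartic kernel $\prod_l(1-z_l^2)_+^2$ has $1.11^q\le\alpha_n^\circ\le\alpha_n\le8^q$ when $2^q\le n$.*

The choice of kernel therefore changes the guarantee by a power of $n$. With bounded $S_n$ and $\bar p$ and unrestricted dimension, the Mallows weights need $\xi_n/n^{2/3}\to\infty$ under the uniform kernel, but only $\xi_n/n^{2/7}\to\infty$ under the Gaussian kernel.

Part (c) concerns the product form of the kernel used in the simulations of Zhang & Wang (2019). For this kernel, Theorem 2 gives counterexamples however slowly $q$ diverges.

## 5 Concluding remarks

Without bounded column sums, the point at which Mallows averaging breaks down can differ from the point at which optimal averaging becomes impossible. We have located both for every kernel, up to logarithms. Our lower bounds use worst-case designs and do not describe typical data.

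Three questions remain open. The first is whether the remaining logarithms can be removed. The second is the sharp dependence on $S_n$ and $\bar p$. The third is how the deflated criterion behaves when $\Omega$ is estimated.

## Appendices

We often drop the subscript $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $w$. For $v\in\mathbb R^S$, put
$$b(v)=\sum_sv_s(P_s-I)\mu,\qquad\delta(v)=b(v)+P(v)\epsilon,\qquad R(v)=\mathrm E\|\delta(v)\|^2.$$
Then $L(w)=\|\delta(w)\|^2$ on $\mathcal W$. A minimizer of a criterion is asymptotically optimal whenever that criterion equals $\|\epsilon\|^2+L(w)\{1+o_p(1)\}$ uniformly on $\mathcal W$.

### A.1 Two lemmas

**Lemma 1** *For $K$ as in (1), let $A_{ij}=k_{ij}/\sqrt{d_id_j}$ and $t=\mathrm{tr}(K^2)$.*

*(a) $\|A\|=1$ and $\|A\|_F^2=t\le\mathrm{tr}(AK)$.*

*(b) $\|K\|^4\le\beta_n^2t$. If $\|K\|^2>\alpha_n$, then $\|K\|^4\le\alpha_n^{3/2}t$.*

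*Proof.* The matrix $A$ is symmetric and similar to the stochastic matrix $K$. Hence $\|A\|=1$ and $\|A\|_F^2=t=\sum_{i,j}k_{ij}^2/(d_id_j)$. By symmetrization,
$$\mathrm{tr}(AK)=\sum_{i,j}\frac{k_{ij}^2}{\sqrt{d_id_j}}\cdot\frac{d_i^{-1}+d_j^{-1}}2\ge t.$$

For (b), let column $j$ have the largest sum, $M$. The row sums are one, so $\|K\|^2\le M$ by the Riesz inequality, as in Zhang & Wang (2019). Let $\pi$ put mass $K_{ij}/M$ at $z_i-z_j$, and let $\phi_i=\sqrt{K_{ij}}$. Then $\pi\in\mathcal P_n$, and
$$M^2\mathcal E_1(\pi)=\phi^{\mathrm T}A\phi\le M,\qquad M^2\mathcal E_2(\pi)\le\sum_{i,l}\frac{k_{il}^2}{d_id_l}=t.$$
The second inequality gives $M^2\le\beta_n^2t$. If $M>\alpha_n$, the first gives $\mathcal E_1(\pi)^{-1}>\alpha_n$. Then (2) forces $\mathcal E_2(\pi)\ge\alpha_n^{-3/2}$, so $M^2\le\alpha_n^{3/2}t$. ∎

Write $A_s$ and $t_s$ for these quantities when $K=K_s$. Put
$$\tau(w)=\max_sw_s\|K_s\|,\qquad\ell_A(v)=\epsilon^{\mathrm T}A\delta(v)-\mathrm{tr}\{AP(v)\Omega\}.$$

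**Lemma 2** *Assume (D.1) and let $\Lambda\ge1$. With probability at least $1-C/\Lambda$, for all $s$ and all $w\in\mathcal W$,*
$$|\ell_I(w)|\le\Lambda\sqrt{SR(w)},\qquad|\ell_{A_s}(w)|\le\Lambda S\sqrt{R(w)},\qquad\|A_s\epsilon\|^2\le\Lambda St_s,$$
*and*
$$\text{either}\quad L(w)\ge R(w)/2\quad\text{or}\quad\sqrt{R(w)}\le2\Lambda S^2\tau(w).\tag{A.1}$$

*Proof.* By independence and (D.1), every vector $b$ and matrix $F$ satisfy
$$\mathrm{var}(b^{\mathrm T}\epsilon+\epsilon^{\mathrm T}F\epsilon)\le C(\|b\|^2+\|F\|_F^2).\tag{A.2}$$
Also $R(v)\ge\|b(v)\|^2+c_0\|P(v)\|_F^2$.

Suppose that a random linear form $\ell$ has $\mathrm E\ell(v)^2\le CR(v)$ for all $v$. Expanding $v$ in a basis that diagonalizes $R$ and applying the Cauchy–Schwarz inequality gives
$$|\ell(v)|\le U\sqrt{R(v)}\ \text{ for all }v,\qquad\mathrm EU^2\le CS.\tag{A.3}$$

By (A.2), this applies to $\ell_I$ and to each $\ell_{A_s}$. We have $P_s=\widetilde P_s+(I-\widetilde P_s)K_s$ and $\|K_s\|\ge1$, so $\|P_s\|\le2\|K_s\|$. Hence (A.3) also applies to
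$$\ell_s(v)=\big[2b(v)^{\mathrm T}P_s\epsilon+\epsilon^{\mathrm T}P(v)^{\mathrm T}P_s\epsilon-\mathrm{tr}\{P(v)^{\mathrm T}P_s\Omega\}\big]/\|K_s\|.$$
Markov's inequality and a union bound over $s$ give the first three claims, together with $|\ell_s(w)|\le\Lambda S\sqrt{R(w)}$.

Finally, $L(w)-R(w)=\sum_sw_s\|K_s\|\ell_s(w)$. Thus $|L(w)-R(w)|\le\Lambda S^2\tau(w)\sqrt{R(w)}$, which implies (A.1). ∎

### A.2 Proof of Theorem 1 and Remark 1

Since $C_n(w)=\|\epsilon\|^2+L(w)-2\ell_I(w)$, it suffices by Lemma 2 to show that
$$\inf_{w\in\mathcal W}L(w)/\sqrt{SR(w)}\to\infty\quad\text{in probability}.\tag{A.4}$$
Fix $\Lambda$ and work on the event of Lemma 2. Under the first alternative in (A.1), the ratio is at least $\sqrt{\xi/S}/2$, which diverges.

Under the second alternative, let $s$ attain $\tau=\tau(w)$. By (D.2),
$$\tau^2\ge\xi/(4\Lambda^2S^4)=\eta_nS^3\bar p\,\alpha_n$$
for a deterministic sequence $\eta_n\to\infty$. In particular $\|K_s\|^2>\alpha_n$ for large $n$. Lemma 1(b) then gives
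$$w_st_s\ge w_s^2t_s\ge\tau^4\alpha_n^{-3/2}\ge\eta_n^{3/2}S^4\bar p\,\tau.\tag{A.5}$$

Let $K(w)=\sum_jw_jK_j$. All entries of $A_s$ and of the $K_j$ are nonnegative, so Lemma 1(a) gives $\mathrm{tr}\{A_sK(w)\Omega\}\ge c_0w_st_s$. Each $\widetilde P_j$ has rank at most $\bar p$, so
$$|\mathrm{tr}[A_s\{P(w)-K(w)\}\Omega]|\le C\bar pS\tau.$$
Using the bound on $\ell_{A_s}$ and then (A.5), we obtain for large $n$
$$\epsilon^{\mathrm T}A_s\delta(w)\ge c_0w_st_s-C\bar pS\tau-2\Lambda^2S^3\tau\ge c_0w_st_s/2.$$
By the Cauchy–Schwarz inequality, (A.5) and (A.1),
$$L(w)\ge\frac{\{\epsilon^{\mathrm T}A_s\delta(w)\}^2}{\|A_s\epsilon\|^2}\ge\frac{c_0^2w_s^2t_s}{4\Lambda S}\ge\frac{c_0^2\eta_n^{3/2}}{8\Lambda^2}\,S\sqrt{R(w)}.$$
Since $\Lambda$ is arbitrary, (A.4) follows.

For Remark 1, the residual vector is $\epsilon-\delta_*$, where $\delta_*=\delta(w_{s^*}^o)$. Hence
$$\max_s|\mathrm{tr}\{P_s(\widehat\Omega-\Omega)\}|\le\max_s\Big|\sum_i(P_s)_{ii}(\epsilon_i^2-\sigma_i^2)\Big|+\frac C{\sqrt n}\big(\|\epsilon\|\|\delta_*\|+\|\delta_*\|^2\big).$$
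The right side is $O_p(\sqrt S+\sqrt\xi)$, which is negligible by (A.4). ∎

### A.3 Proof of Proposition 1

The point mass at zero has both energies equal to one. The Cauchy–Schwarz inequality gives $\mathcal E_1\le\mathcal E_2^{1/2}$. Keeping only the diagonal terms gives
$$\mathcal E_r(\pi)\ge\sum_x\pi(x)^2k(x)^{-r}\ge1/n.\tag{A.6}$$
These facts prove the first assertions. They also show that only measures with $\mathcal E_1\le1$ matter in (2).

For such a $\pi$, (A.6) and the Cauchy–Schwarz inequality give $\pi\{k\le1/(4n)\}\le1/2$. Split the rest of the support into $J=O(\log n)$ dyadic level sets of $k$, with masses $m_j$ and conditional measures $\pi_j$. Then
$$\sum_jm_j^2\ge1/(4J),\qquad\sum_jm_j^2\,\mathcal E_r(\pi_j)\le\mathcal E_r(\pi).$$
Consequently some $j$ has $\sum_{r=1}^2\mathcal E_r(\pi_j)/\mathcal E_r(\pi)\le8J$. This $\pi_j$ is level, and the remaining assertions follow. ∎

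### A.4 The design for the lower bounds

The design contains a small group of observations that influences many others. This is a version of the hub phenomenon described by Radovanović et al. (2010).

**Lemma 3** *Let $\pi\in\mathcal P_n$ be level, and let $N\to\infty$ with $N\mathcal E_1(\pi)=O(1)$ and $B:=1+N^2\mathcal E_2(\pi)=O(\sqrt N)$. For large $n$ there are a smoother $K$, a number $\kappa\asymp\sqrt N$, and orthonormal vectors $u,a,f_1,f_2$ in the range of $I-K$ such that*
$$\|K-\kappa ua^{\mathrm T}\|_F^2=O(B),\qquad\|K^{\mathrm T}a\|=O(1),\qquad Kf_l=K^{\mathrm T}f_l=0\quad(l=1,2).$$
*All entries of the four vectors are $O(\sqrt{N/n})$.*

*Proof.* By (A.6), $N=O(n^{2/3})$. Divide the observations into three groups:

- the *hub*, consisting of $n_0=\lfloor n/N\rfloor$ observations at the origin;
- the *leaves*, consisting of $\lfloor n/3\rfloor$ observations at independent draws from $\pi$;
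- the *ballast*, consisting of the remaining observations, at least $n/2$ of them, all at one further draw from $\pi$.

Write $k_i=k(z_i)$. Since $\pi$ is level, $\mathrm E(k_{ij}/k_i)^r\le2\mathcal E_r$ for a leaf $i$ and any $j\ne i$ outside the hub. By (A.6), $k_i^{-r}\le4n\mathcal E_r$. By Markov's inequality we may therefore fix a realization with
$$\sum_{i\in\text{leaves}}\ \sum_{j\notin\text{hub}}(k_{ij}/k_i)^r\le18n^2\mathcal E_r,\qquad r=1,2.\tag{A.7}$$

Let $a_0$ be the normalized indicator of the hub. The leaf-by-hub block of $K$ equals $\kappa u_0a_0^{\mathrm T}$, where $u_0$ is a unit vector and $\kappa u_0$ has entries $\sqrt{n_0}\,k_i/d_i$ on the leaves. On the leaves $d_i/(n_0k_i)\ge1$, and by (A.7) its average is $1+O(N\mathcal E_1)=O(1)$. Jensen's inequality gives
$$\kappa^2=n_0^{-1}\sum_{i\in\text{leaves}}(n_0k_i/d_i)^2\asymp N.$$

By (A.7) with $r=2$, the other entries in the leaf rows have sum of squares $O(N^2\mathcal E_2)$. Every row satisfies $\sum_jK_{ij}^2\le1/d_i$. Hence the hub rows together contribute at most one, and so do the ballast rows. It follows that
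$$\|K-\kappa u_0a_0^{\mathrm T}\|_F^2=O(B),\qquad\|K^{\mathrm T}a_0\|\le1,\qquad\|K\|_F=O(\kappa).$$

Every observation is linked to the hub, so $K$ is irreducible. Since $d^{\mathrm T}K=d^{\mathrm T}$ for $d=(d_i)$, the range of $I-K$ is $d^\perp$. Let $\iota$ be the normalized indicator of the ballast. Then $\iota^{\mathrm T}d\ge(n/2)^{3/2}$, while $a_0^{\mathrm T}d$ and $u_0^{\mathrm T}d$ are at most $n\sqrt{n_0}$.

Subtracting multiples of $\iota$ of size $O(1/\kappa)$ therefore moves $u_0$ and $a_0$ into $d^\perp$. Orthonormalizing gives $u$ and $a$, within $O(1/\kappa)$ of $u_0$ and $a_0$. This perturbation preserves the first two bounds in the lemma.

Finally, take orthonormal $f_1,f_2$ that are supported on the ballast, sum to zero, and have entries $O(n^{-1/2})$. The ballast rows of $K$ coincide, as do the ballast columns and the ballast entries of $d$. Thus $Kf_l=K^{\mathrm T}f_l=0$ and $f_l\perp d$. The bound on the entries of $u$ and $a$ holds because it holds for $a_0$, $u_0$ and $\iota$. ∎

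### A.5 Proof of Theorem 2

Choose a level $\pi$ that attains at least $\alpha_n^\circ/2$, and apply Lemma 3 with $N=N_n$. Then $B=O(\kappa)$, and $B=o(\kappa)$ in case (b).

*The candidates.* Put $H=\kappa^{3/2}$, $T=H^2$, $\mu=Tf_1$ and $x_\pm=(u\pm a)/\sqrt2$. Define
$$v_1=Hu,\qquad v_2=-Hu,\qquad v_3=Hx_-+\sqrt\kappa f_2,\qquad v_4=-Hx_-+\sqrt\kappa f_2.$$
All four models use $K$. Choose $X_s$ so that $(I-K)X_s$ has the single column $\mu+v_s$ for $s=1,2$, and the two orthogonal columns $\mu+v_s$ and $x_+$ for $s=3,4$. These columns lie in the range of $I-K$ by Lemma 3.

Let $V=\mathrm{span}(u,a,f_1,f_2)$, with orthogonal projection $\Pi_V$, and put $\omega=w_3+w_4$. The projection onto $\mu+v_s$ is within $\|v_s\|/T$ of $f_1f_1^{\mathrm T}$ in norm. It maps $\mu$ to within $\|v_s\|^2/T=O(1)$ of $\mu+v_s$. Since $K\mu=0$, we have uniformly in $w$
$$P(w)=K+f_1f_1^{\mathrm T}+\omega x_+x_+^{\mathrm T}(I-K)+\Delta(w),\qquad b(w)=\sum_sw_sv_s+O(1).\tag{A.8}$$
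Here $b(w)\in V$, and $\Delta(w)$ has range in $V$ and norm $O(\kappa H/T)=o(1)$.

*The risks.* By (A.8) and Lemma 3, $u^{\mathrm T}P(w)a=\kappa(1-\omega/2)+o(\kappa)$. Hence $\xi\ge c\kappa^2$. The weights $(1/2,1/2,0,0)$ have risk $O(\kappa^2)$, so $\xi\asymp N$. Each candidate has risk $O(H^2)=O(N^{3/2})$, which gives (C.2).

*The penalty.* Since $x_+^{\mathrm T}Kx_+=\kappa/2+O(\sqrt B)$,
$$2\,\mathrm{tr}P(w)=2\,\mathrm{tr}K-\omega\kappa+o(\kappa).\tag{A.9}$$
Thus the additional covariate removes about $\kappa/2$ degrees of freedom.

*The loss.* The component of $\widehat\mu(w)$ orthogonal to $V$ does not depend on $w$. It contributes $L_0=\|(I-\Pi_V)K\epsilon\|^2=O_p(B)$ to the loss.

Let $W=u^{\mathrm T}K\epsilon=O_p(\kappa)$. Lemma 3 gives $\Pi_VK\epsilon=Wu+O_p(1)$. By (A.8), $\Pi_V\delta(w)=m(w)+O_p(1)$ uniformly in $w$, where
$$m(w)=\{(1-\omega)W+(w_1-w_2)H\}u+\{\omega W/\sqrt2+(w_3-w_4)H\}x_-+\omega\sqrt\kappa f_2.$$

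Put $\chi(w)=\|m(w)\|/\sqrt\kappa$, so that $\chi(w)\ge\omega$. With probability tending to one, $|W|\le H$. On this event, for every $\omega\in[0,1]$, the weights can be chosen to make both braces vanish, and then $\chi(w)=\omega$. Taking $\omega=0$ gives $\inf L=L_0+O_p(1)$.

*The minimizer.* By (A.9), up to a term that does not depend on $w$,
$$C_n(w)/\kappa=\{\chi(w)+o_p(1)\}^2-\omega+o_p(1)\tag{A.10}$$
uniformly in $w$. Taking $\chi=\omega=1/2$ shows that the minimum is at most $-1/4+o_p(1)$. Because $\omega\le\chi$, it follows that $\{\chi(\widehat w)-1/2\}^2=o_p(1)$. Therefore
$$L(\widehat w)-\inf L=\{1/4+o_p(1)\}\kappa,\qquad\inf L=O_p(B).$$
This proves (a) and (b).

*The feasible weights.* If $N=O(n^{1/3})$, then $\|\mu\|^2=\kappa^6=O(n)$, and the rows of $\Pi_V$ have norm $O(\kappa^{-2})$. The matrix $P_s-K$ has range in $V$ and Frobenius norm $O(\kappa)$. Its diagonal $\gamma$ therefore satisfies $\|\gamma\|=O(1/\kappa)$.

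The error $\delta_*$ of candidate $s^*$ satisfies
$$\|\delta_*\|=O_p(H),\qquad\|\Pi_V\delta_*\|_\infty=O_p(H\kappa^{-2}),\qquad\|(I-\Pi_V)\delta_*\|^2=O_p(\kappa).$$
Hence $(\sum_i\delta_{*i}^4)^{1/2}=O_p(\kappa)$, and
$$\sum_i\gamma_i\{(\epsilon_i-\delta_{*i})^2-1\}=\|\gamma\|\,O_p(1+H+\kappa)=o_p(\kappa).$$
So (A.10) also holds for the feasible criterion, which proves (c). ∎

### A.6 Proof of Theorem 3

Choose a level $\pi$ that attains at least $\beta_n^\circ/2$. Since $\mathcal E_1\le\mathcal E_2^{1/2}$, Lemma 3 applies with $B=O(1)$. Use models 1 and 2 of Appendix A.5, and let $\mu_\theta=Tf_1+\theta u$. The added term changes each bias by $O(\kappa)$, so $\xi\asymp N$ and (C.2) still hold.

Let $\varrho=T^2/(T^2+H^2)$. Then $P(w)Tf_1=\varrho\{Tf_1+(w_1-w_2)Hu\}$. By (A.8), uniformly in $w$,
$$\widehat\mu(w)-\mu_\theta=\eta+\{\widehat\theta(w)-\theta\}u+o_p(1),\qquad\widehat\theta(w)=\varrho(w_1-w_2)H+u^{\mathrm T}Ky,$$
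where
$$\eta=(I-uu^{\mathrm T})K(\theta u+\epsilon)+\{f_1^{\mathrm T}\epsilon-(1-\varrho)T\}f_1.$$
The vector $\eta$ is orthogonal to $u$, does not depend on $w$, and is $O_p(1)$. As $u^{\mathrm T}Ky=o_p(H)$, some $w$ has $\widehat\theta(w)=\theta$ with probability tending to one. Thus $\inf L=\|\eta\|^2+o_p(1)$.

We finish with Le Cam's two-point argument (see Tsybakov, 2009). The two means are at distance two, so the error probabilities of any test between them sum to at least $2\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Apply this to the sign of the statistic $\widehat\theta(\check w)$. For one value of $\theta$, we get $|\widehat\theta(\check w)-\theta|\ge1$ with probability at least $\Phi(-1)>0.15$.

Choose $C$ so that $\|\eta\|^2\le C$ with probability at least $0.95$ under both means. The theorem follows with $c=1/(2C)$. ∎

### A.7 Proof of Theorem 4

*The rank of $\Pi$.* We use a determinant argument of the kind in Lai & Wei (1982). Each step replaces $Q$ by some $Q'\preceq Q$, and the chosen $v$ has $v^{\mathrm T}Qv=1$ and $v^{\mathrm T}Q'v<1-1/\lambda_n$. Hence $\det Q'\le(1-1/\lambda_n)\det Q$.

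We always have $\det Q\ge1$. Initially $\log\det Q=O(\log\xi)$, by (D.1), (D.3) and Hadamard's inequality. The procedure therefore stops with $r=\mathrm{rank}\,\Pi=O(\lambda_n\log\xi)$.

*Concentration.* Put $P^\perp(v)=(I-\Pi)P(v)$, $\delta^\perp(v)=(I-\Pi)\delta(v)$ and $R^\perp(v)=\mathrm E\|\delta^\perp(v)\|^2$. At termination, every $v$ satisfies
$$\|P^\perp(v)\|^2\le Sv^{\mathrm T}Qv/\lambda_n\le C\{R^\perp(v)+\|v\|^2\}/\lambda_n.$$
Take a basis that is orthonormal for the quadratic form in braces. By (A.2), any two of its members $v,v'$ satisfy $\mathrm{var}\{\delta^\perp(v)^{\mathrm T}\delta^\perp(v')\}=O(1/\lambda_n)$. Since $S$ is bounded,
$$\big|\|\delta^\perp(w)\|^2-R^\perp(w)\big|\le o_p(1)\{R^\perp(w)+1\}$$
uniformly on $\mathcal W$. So, with probability tending to one,
$$R^\perp(w)\le2L(w)+1\quad\text{for all }w\in\mathcal W.\tag{A.11}$$

Now
$$C_n^\dagger(w)-\|\epsilon\|^2-L(w)=-2\epsilon^{\mathrm T}\Pi\delta(w)-2\ell_{I-\Pi}(w).$$
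We have $|\epsilon^{\mathrm T}\Pi\delta(w)|\le\|\Pi\epsilon\|\sqrt{L(w)}$, and (A.3) applies to $\ell_{I-\Pi}$ with $R^\perp$ in place of $R$. By (A.11), the right side is therefore $O_p(\sqrt{r+1})\sqrt{L(w)+1}$ uniformly in $w$. Since $r+1=o(\zeta_n)$, it remains to show that $\zeta_n/\inf L=O_p(1)$.

*A lower bound on the loss.* Fix $\Lambda$ in Lemma 2; constants may now depend on it. The first alternative in (A.1) gives $L(w)\ge\xi/2$. Under the second, $\tau^2\ge c\xi$. If $s$ attains $\tau$, nonnegativity and Lemma 1(b) give
$$\mathrm{tr}\{K(w)^2\}\ge w_s^2t_s\ge\tau^4/\beta_n^2.$$

Let $\nu_j$ and $s_j$ be the eigenvalues and the decreasing singular values of $K(w)$. Weyl (1949) showed that $\sum_j\varphi(|\nu_j|)\le\sum_j\varphi(s_j)$ whenever $\varphi$ is continuous and increasing on $[0,\infty)$ and $\varphi(e^x)$ is convex. As $K(w)$ is stochastic, $|\nu_j|\le1$. Hence
$$\mathrm{tr}\{K(w)^2\}\le2\sum_j\log(1+|\nu_j|^2)\le2\sum_j\log(1+s_j^2).$$

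The matrix $K(w)-P^\perp(w)$ has rank at most $r'=r+S\bar p$. By the Eckart–Young theorem, $\sum_{j>r'}s_j^2\le\|P^\perp(w)\|_F^2\le R^\perp(w)/c_0$. Also $s_1\le S\tau$. Therefore
$$\tau^4/\beta_n^2\le2r'\log(1+S^2\tau^2)+2R^\perp(w)/c_0.$$
By (D.4), the first term on the right is $o(\tau^4/\beta_n^2)$ uniformly over $\tau^2\ge c\xi$. Thus $R^\perp(w)\ge c\xi^2/\beta_n^2$, and (A.11) completes the proof. ∎

### A.8 Proof of Proposition 2

*Part (b).* Taking a Schur complement at the origin shows that $k(x-z)-k(x)k(z)$ is positive semidefinite. Hence $\mathcal E_1\ge(\int\sqrt k\,d\pi)^2$. By (A.6) and the Cauchy–Schwarz and Jensen inequalities,
$$n\mathcal E_2\ge\Big(\int k^{-1}d\pi\Big)^2\ge\Big(\int\sqrt k\,d\pi\Big)^{-4}\ge\mathcal E_1^{-2}.$$
If $\mathcal E_1\le1/N$ and $\mathcal E_2\le N^{-3/2}$, this gives $N^{7/2}\le n$. Since $\mathcal E_1^2\le\mathcal E_2$, it also gives $\mathcal E_2\ge n^{-1/2}$.

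*The uniform kernel.* Any two points in the same orthant of the cube have $k(x-z)=1$. Together with (A.6), this gives $\mathcal E_1=\mathcal E_2\ge1/\min(2^q,n)$. The uniform measure on $\min(2^q,n)$ vertices attains equality.

*The Gaussian kernel, $q\ge n$.* Take $k(z)=e^{-\|z\|^2/2}$. Let $\pi$ be uniform on $n$ orthogonal vectors at which $k=h$. Then $\mathcal E_r\le h^r+1/(nh^r)$. The choices $h=n^{-2/7}$ and $h=n^{-1/4}$ match the two bounds of part (b).

*The Gaussian kernel, $q\le2\log n$.* For $\nu=\mathrm N(0,I/2)$,
$$\int k^2(x-z)\,d\nu(z)=2^{-q/2}k(x),\qquad\iint k^2(x-z)\,d\nu\,d\nu=3^{-q/2}.$$
Apply the Cauchy–Schwarz inequality for the positive definite kernel $k^2$ to the measures $\pi/k$ and $\nu$. It gives $\mathcal E_2\ge(3/4)^{q/2}$, and hence both upper bounds.

For the lower bounds we may assume $q\ge4$. For independent uniform points $x,z$ on the sphere of radius $\sqrt{q/3}$,
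$$k(x-z)/\sqrt{k(x)k(z)}=e^{qU/3-q/6},$$
where $U$ has density $c_q(1-t^2)^{(q-3)/2}$ on $[-1,1]$ and $c_q\le\sqrt q$. The standard bound $\mathrm Ee^{tU}\le e^{t^2/(2q)}$ shows that this ratio has mean at most $e^{-q/9}$.

The function $\psi(t)=2t/3+\frac12\log(1-t^2)$ has its maximum at $1/2$, and $\psi''\le-1$. The second moment of the ratio is therefore
$$e^{-q/3}c_q\int_{-1}^1e^{(q-3)\psi(t)+2t}\,dt\le Ce^{-q/3+q\psi(1/2)}=C(3/4)^{q/2}.$$

Take the empirical measure of $n$ such points, which is level. Its diagonal terms add $e^{rq/6}/n\le e^{rq/6-q/2}$ to $\mathcal E_r$. By Markov's inequality, some realization has $\mathcal E_1\le Ce^{-q/9}$ and $\mathcal E_2\le C(3/4)^{q/2}$. Since $e^{1/9}>(4/3)^{1/3}$, both lower bounds follow.

*Part (c).* The uniform measure on $\{\pm12^{-1/2}\}^q$ is level, with
$$\mathcal E_1=(104/121)^q,\qquad\mathcal E_2=(12416/14641)^q.$$
This gives $\alpha_n^\circ\ge1.11^q$. Partitioning the support of $k$ into $4^q$ cubes of side $1/2$ shows that $\mathcal E_1\ge(9/64)^q$ for every $\pi$. Hence $\alpha_n\le8^q$. ∎
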